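# On the asymptotic optimality of the greedy index heuristic for a pool of servers near capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic optimality of index heuristics is usually proved by comparison with a Lagrangian relaxation. We show that an index heuristic can remain asymptotically optimal after that relaxation has ceased to be tight. The setting is the multi-action restless bandit in which $n$ unbounded Markovian queues share a pool of servers. We assume finitely many types of queue, linear holding costs, bounded team sizes and strictly concave service rates, with each arrival rate lying strictly between two consecutive positive service rates. Let $s$ be the spare capacity, measured in servers. The greedy index heuristic is stable whenever any policy is. If $s\to\infty$, however slowly, its cost is within $o(n)$ of the Lagrangian bound. If $s$ stays in a compact subset of $(0,\infty)$, every policy exceeds that bound by at least a multiple of $n$, and we find the cost of the heuristic to within $o(n)$. In this regime, when each type forms a non-vanishing fraction of the system, the heuristic is within $o(n)$ of optimal if and only if all types have the same product of holding cost and marginal service rate. For identical queues its relative suboptimality tends to zero uniformly over all stable pool sizes.

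*Keywords:* index heuristic; asymptotic optimality; multi-action restless bandit; heavy traffic; Lagrangian relaxation

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60K25, 90B22

## 1. Introduction

Whittle [20] extended the indices of Gittins [6] to restless bandits by replacing a hard resource constraint with a charge for the resource. He conjectured that the resulting heuristic is asymptotically optimal, in the sense that its loss per bandit vanishes as the number of bandits grows. Weber and Weiss [19] proved this when a fluid limit has a global attractor.

Glazebrook, Hodge and Kirkbride [7] developed indices for a divisible resource. Their leading example is a pool of servers shared between queues, with diminishing returns to team size, and their numerical study found the *greedy index heuristic* to be close to optimal. Hodge and Glazebrook [9] sought to explain such findings by extending the theorem of [19] to multi-action bandits. Their theorem requires a finite state space and a global attractor, so it does not cover the server pool.

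The theory has since advanced considerably. Verloop [18] treated general priority policies, and Gast et al. [4] obtained exponential rates. Hong et al. [10] avoided the attractor condition by using other policies. There are now results for fully heterogeneous bandits [22], and gaps of order $1/n$ per bandit for multi-action problems [11]. In these works the bandits have finitely many states, the resource per bandit is fixed, and performance is shown to approach the value of the relaxation. Li et al. [12] give mean-field results for jobs with concave speed-up. Yan et al. [21] improve on the relaxation over a finite horizon, where its error per bandit still tends to zero.

We ask how far into heavy traffic the heuristic can be trusted. For $n$ stations of finitely many types, with bounded teams and under Assumption 1 below, the answer depends on the number $s$ of spare servers.

- The heuristic is stable for every $n$ and every $s>0$ (Theorem 1).
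- If $s\to\infty$, it attains the Lagrangian bound to within $o(n)$ (Theorem 2). Here $s$ may be far smaller than the $\sqrt n$ fluctuations in the demand of the relaxed solution.
- If $s$ is bounded above and away from zero, no policy attains the bound to within $o(n)$. The cost of the heuristic is then, up to $o(n)$, an explicit average of relaxed costs over the whole range of charges (Theorem 3).
- In that regime the heuristic is still asymptotically optimal if all stations have the same product of holding cost and marginal service rate. Otherwise it is not, provided that each type forms a non-vanishing fraction of the system (Theorem 4).
- When those products agree, its relative suboptimality vanishes uniformly over all stable pool sizes (Theorem 5).

To our knowledge, no earlier many-bandit theorem establishes asymptotic optimality of an index heuristic while the relaxation is in error by a non-vanishing amount per bandit.

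Bounded spare capacity is the non-degenerate slowdown regime of Atar [1], studied for other queueing control problems in [2, 8]. Logarithmic growth of queue lengths near a piecewise linear capacity boundary appears in Neely [15]. Our proofs use the steady-state drift method [3], a potential function of the kind used by Peres et al. [16], and a coupling in which opposite discrepancies cancel, an idea from particle systems [13].

Section 2 sets out the model and analyses one station. Section 3 proves Theorems 1 and 2. Section 4 treats bounded spare capacity and gives examples, and Section 5 concludes.

## 2. The model and key ideas

There are $n$ stations and an integer number $B\le An$ of servers, where $A$ is fixed. Station $i$ has Poisson arrivals at rate $\lambda_i$. When it is non-empty and is allocated $a_i\in\{0,\dots,A\}$ servers, it completes services at exponential rate $\mu_i(a_i)$. Allocations may be changed at any time, subject to $\sum_i a_i\le B$. In state $\mathbf x\in\{0,1,\dots\}^n$, cost accrues at rate $g(\mathbf x)=\sum_i h_ix_i$, with $h_i>0$.

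Each triple $(\lambda_i,\mu_i,h_i)$ comes from a fixed finite list of *types*. Stations of one type are numbered consecutively. We drop the subscript when discussing one station.

**Assumption 1.** For each type, $\mu(0)\ge0$, the increments $\Delta_a=\mu(a)-\mu(a-1)$ satisfy $\Delta_1>\dots>\Delta_A>0$, and for some $m\in\{0,\dots,A-1\}$,
$$0<\mu(m)<\lambda<\mu(m+1).\tag{1}$$

This assumption is in force throughout. Put
$$v=\frac1{\Delta_{m+1}},\quad p=v(\lambda-\mu(m)),\quad \rho=m+p,\quad r=\frac{\mu(m)}\lambda,\quad q=\frac{\lambda}{\mu(m+1)},\quad \kappa=-\log r,$$
$$s=B-\sum_i\rho_i,\qquad H=\sum_i\frac{h_i}{\kappa_i},\qquad V=\sum_i\frac{v_i}{\kappa_i},\qquad \Lambda=\sum_i\lambda_iv_i^2 .$$
We call $s$ the *spare capacity*. The letters $c$ and $K$ denote small and large positive constants which may change from line to line. Unless stated otherwise they depend only on the list of types. We write $\asymp$ for equality up to such factors.

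Let $Q$ be the generator under the current allocation. An *equilibrium* is a law for a state $\mathbf X$ and an admissible allocation such that $\mathbb Eg<\infty$ and
$$\mathbb E\,Qf=0\tag{2}$$
for all bounded $f$. By truncation, (2) extends to every $f$ whose increments at $\mathbf X$ have an integrable bound. Any policy with finite long-run average cost yields an equilibrium of no greater cost, as a limit point of its occupation measures. Lower bounds therefore need only be proved for equilibria.

Write $C_{opt}$ for the infimum of the long-run average cost, and $C_{ind}$ for the cost of the heuristic defined below. For one station, let $g^W$ be the infimum of $h\mathbb EX+W\mathbb Ea$ over equilibria, and put $\gamma(W)=g^W-W\rho$. The Lagrangian bound is
$$C_{rel}:=\sup_{W>0}\Big\{\sum_i\gamma_i(W)-Ws\Big\}\le C_{opt}\le C_{ind}.\tag{3}$$

### 2.1. Workload and waste

Let $\phi(y)=\max_a\{\mu(a)y-a\}$, and define
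$$d(0)=0,\qquad \lambda d(x+1)=\rho+\phi(d(x)).$$
The non-decreasing map $y\mapsto(\rho+\phi(y))/\lambda$ fixes $v$. Its slope is at most $r$ on $[0,v]$ and equals $r$ just below $v$. Hence $d(x)$ increases to $v$ without reaching it, and $v-d(x)$ is eventually a constant multiple of $r^x$.

Define the bounded function $e(x,a)=a-\mu(a)d(x)+\phi(d(x))\ge0$. There are $x_0\ge1$ and $e_0>0$ such that $e(x,m)=0$ and $e(x,m+1)=e_0r^x$ for $x\ge x_0$. Also $e(x,a)\ge cr^x$ whenever $a>m$. By construction,
$$\lambda d(x+1)-\mu(a)d(x)=\rho-a+e(x,a).\tag{4}$$

The function $U_i(x)=v_ix+\sum_{y>x}(v_i-d_i(y))$ has increments $d_i$. Define the *workload* and the *waste* by
$$U=\sum_iU_i(x_i),\qquad w=B-\sum_ia_i+\sum_ie_i(x_i,a_i)\in[0,Kn].$$
With $L=\sum_iv_ix_i$, we have $0\le U-L\le K\sum_ir_i^{x_i}$. From (4),
$$QU=w-s,\qquad\text{so that}\qquad \mathbb Ew=s\tag{5}$$
under any stationary law. Stability is therefore impossible if $s<0$. It is also impossible if $s=0$, since $w=0$ forces $a_i\le m_i$. We assume from now on that $s>0$.

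### 2.2. The indices

Monotonicity of optimal service rates is due to Stidham and Weber [17], and full indexability to [7]. We need quantitative versions, which we derive from a recursion of the type used in [5].

**Lemma 1.** *For each $W>0$, the sequence defined by*
$$d^W(0)=0,\qquad \lambda d^W(x+1)=\frac{g^W-hx}{W}+\phi(d^W(x))\tag{6}$$
*has increments at least $\delta_W=h/\{W(\mu(A)-\lambda)\}$, with equality eventually. Any policy which attains the maximum in $\phi(d^W(x))$ for every $x$ achieves $g^W$. For $x\ge1$, $d^W(x)$ is continuous and strictly decreasing in $W$, with limit $d(x)$.*

*Proof.* Replace $g^W$ in (6) by a real parameter. The increments $\delta(x)=d^W(x+1)-d^W(x)$ satisfy $\lambda\delta(x+1)=-h/W+\tilde\mu\,\delta(x)$, where $\tilde\mu\in[0,\mu(A)]$ is a chord slope of $\phi$. Consider the two properties

- $\delta(x)<\delta_W$;
- $\delta(x)>\delta_W$ and $d^W(x)>1/\Delta_A$.

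Each passes from $x$ to $x+1$. The sets of parameters for which they ever occur are therefore disjoint. These sets are open, the first contains $0$, and the second contains all large values. So some parameter lies in neither, and it gives the stated increments.

Apply (2) to the partial sums of this sequence. We find that $h\mathbb EX+W\mathbb Ea$ is at least the parameter, with equality for maximising actions. These actions equal $A$ for large $x$, so they give an equilibrium. The parameter is thus $g^W$. It is concave in $W$, which gives continuity.

For $W<W'\le\infty$, let $D=d^W-d^{W'}$, where $d^\infty=d$. Then $D(0)=0$, $D(x)\to\infty$, and $\lambda D(x+1)=\ell(x)+\tilde\mu D(x)$ with $\ell$ strictly decreasing and $\tilde\mu\ge0$. At a first $x$ with $D(x+1)\le0$ we would have $\ell(x)\le0$, and $D$ would be negative thereafter. Hence $D(x)>0$ for $x\ge1$.

Finally, (4) gives $\mathbb Ea=\rho+\mathbb Ee$, so
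$$\gamma(W)=\min\{h\mathbb EX+W\mathbb Ee\}\ge0,\qquad \gamma(W)\le\frac h\kappa\log W+K\quad(W\ge1).\tag{7}$$
For the upper bound, use an action with $e=0$ below the state $\lceil\kappa^{-1}\log W\rceil$, and $m+1$ servers from there on. Thus $g^W/W\to\rho$ and $d^W\to d$. ∎

We call the maximising policies *$W$-policies*. The index of the $a$th server in state $x\ge1$ is
$$I(x,a)=\sup\{W:\Delta_ad^W(x)>1\}.$$
Where finite, it is strictly increasing in $x$ and strictly decreasing in $a$. It is infinite exactly when $\Delta_ad(x)\ge1$. This requires $a\le m$, and it holds for all $a\le m$ when $x\ge x_0$. If $\mu(0)=0$, then $\lambda\le\Delta_1\rho$ and so $I(1,1)=\infty$. Consequently $W$-policies, and the heuristic below, give irreducible chains.

The *reference walk with threshold $\theta$* moves on $\mathbb Z$. It steps up at rate $\lambda$. It steps down at rate $\mu(m+1)$ from states $y\ge\theta$, and at rate $\mu(m)$ from the others. Its stationary weights are proportional to $q^k$ at $\theta-1+k$ and to $r^k$ at $\theta-1-k$, for $k\ge0$. For constants $\nu$ and $\omega>0$, a stationary copy $Y$ therefore satisfies
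$$\mathbb P(Y\ge\theta)=p,\qquad \mathbb EY=\theta+\nu,\qquad \mathbb E[e_0r^Y;\,Y\ge\theta]=\omega r^\theta .$$

**Lemma 2.**

(a) *$I(x,a)\ge cx$ for all $a$, and $I(x,a)\le Kx$ for $a\ge m+2$. The finite indices with $a\le m$ are bounded.*

(b) *$\log I(x,m+1)=\kappa x+O(1)$.*

(c) *For large $W$, $0\le W(d^W(x)-d(x))\le K(x+\log W)$.*

(d) *If a $W$-policy first uses more than $m$ servers in state $\theta$, then as $W\to\infty$,*
$$\gamma(W)=h(\theta+\nu)+W\omega r^\theta+o(1)=(h/\kappa)\log W+O(1).$$

*Proof.* Let $\zeta=W(d^W-v)$. Taking $a=m+1$ in (6) gives $\lambda\zeta(x+1)\ge\gamma-hx+\mu(m+1)\zeta(x)$. Since $\zeta$ grows linearly, iteration yields
$$\zeta(x)\le\frac{hx-\gamma+hq/(1-q)}{\mu(m+1)-\lambda}.\tag{8}$$
At $W=I(x,a)$ with $a\ge m+2$ we have $\zeta(x)\ge cW$, so $W\le Kx$. The lower bound in (a) follows from $d^W(x)\ge\delta_Wx$. The last claim in (a) concerns only the states $x<x_0$.

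Let $\pi$ be the stationary law of the policy in (d), with $W$ large. We have $\pi(x-1)\le r\pi(x)$ for $x<\theta$, and $\pi(x)\le q\pi(x-1)$ for $x\ge\theta$. Also $\pi(\theta)\ge\lambda\pi(\theta-1)/\mu(A)$. Hence $\mathbb EX\ge\theta-K$ and $\pi(\theta)\ge c$. By (7), and by (8) with $\zeta(\theta)\ge0$,
$$h\theta-K+cWr^\theta\le\gamma\le h\theta+K .$$
Thus $Wr^\theta\le K$. Together with the upper bound in (7), this gives $\kappa\theta=\log W+O(1)$. Taking $W=I(x,m+1)$ proves (b).

The policy has $e=0$ below $\theta$, and it agrees with the reference walk on $[x_0,cW]$. Both laws put mass $O(1/W)$ below this interval and have geometrically small tails above it. So (d) follows from (7).

For (c), put $\eta=W(d^W-d)$. While $d^W(x)<v$ we have $\lambda\eta(x+1)\le\gamma+\mu(m)\eta(x)$, so $\eta\le K\gamma$. Once $d^W(x)\ge v$, (8) and (b) give $\eta(x)\le\zeta(x)+KWr^x\le Kx$. ∎

### 2.3. The heuristic

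A *unit* is a triple $(i,x,a)$ with $x,a\ge1$. Rank all units by decreasing index $I_i(x,a)$, breaking ties first by station number. In state $\mathbf x$, the **greedy index heuristic** serves the $B$ highest-ranked units of the form $(i,x_i,a)$, or all of them if there are fewer.

A *cut with charge $W$* consists of all units ranked at or above some unit of finite index $W$. Cuts are nested, and each prescribes a $W$-policy for every station.

Since $\sum_i m_i<B$, the heuristic always acts as some cut does. Take the cut ending at the last unit served or, if a server is idle, the cut containing all units. Write $W=W(\mathbf x)$ for its charge and $\vartheta=\log W\ge-K$. Let $N$ be the number of stations with $a_i\ge m_i+2$. Each of these has $x_i\ge cW$, and
$$w\le Kn/W+KN.\tag{9}$$
Indeed, for large $W$ no server is idle, $e_i=0$ if $a_i\le m_i$, and $e_i\le K/W$ if $a_i=m_i+1$, by Lemma 2(b). For bounded $W$, (9) is trivial.

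## 3. Results

In this section $\mathbf X$ evolves under the heuristic.

**Theorem 1.** *For every $n$ and every $s>0$, the greedy index heuristic is positive recurrent, and*
$$C_{ind}\le C_{rel}+Kn(1+1/s).$$

The main step is to show that the scaled queue lengths $\kappa_iX_i$ stay close together. We use the following comparison theorem [14, Theorem 14.3.7], applied to the uniformised chain. If the chain is positive recurrent and $QF\le-f_1+f_2$ with $F,f_1,f_2\ge0$, then $\mathbb Ef_1\le\mathbb Ef_2$ in stationarity.

**Lemma 3.** *The heuristic is positive recurrent and $\mathbb EU^2<\infty$. There is $\epsilon_0\in(0,1)$ such that the following hold in stationarity.*

(a) *If $s\le\epsilon_0n$, there is a set of states $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Kn^{-5}$ such that*
$$\sum_i\exp(c|\kappa_iX_i-\vartheta|)\le Kn\quad\text{on }\mathcal G,\tag{10}$$
$$\mathbb E\big[(1+U^2/n^2)\,w+|g-HU/V|;\ \mathcal G^c\big]\le K/n.\tag{11}$$

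(b) *If $s\ge\epsilon n$ for some $\epsilon>0$, then $\mathbb P(W>K)\le Kn^{-5}$, $\mathbb Eg\le Kn$ and $\mathbb Eg^2\le Kn^3$, where $K$ depends on $\epsilon$.*

*Proof.* Put $\beta_i=v_i/\kappa_i$ and $y_i=U_i(x_i)/\beta_i=\kappa_ix_i+O(1)$. Let $\delta_i=QU_i$. By (1) and Lemma 2(b), there is $c_1>0$ such that $\delta_i\ge c_1$ if $y_i<\vartheta-K$, and $\delta_i\le-c_1$ if $y_i>\vartheta+K$.

At least $cn$ stations have $y_i\ge\vartheta-K$, because either $\vartheta\le K$ or $\sum_i(a_i-m_i)=\sum_ip_i+s$. In case (a), at least $cn$ stations also have $y_i\le\vartheta+K$, because $\sum_i(m_i+1-a_i)\ge\sum_i(1-p_i)-s\ge cn$ for small $\epsilon_0$.

*A drift inequality.* For $0<\alpha\le1$, let
$$\Gamma_\alpha=\sum_i\beta_i\cosh\alpha(y_i-t).$$
In case (a), $t=t(\mathbf x)\ge0$ is chosen to minimise this sum. In case (b), $t=0$. Put
$$Z_i=\sinh\alpha(y_i-t),\qquad Z=\sinh\alpha(\vartheta-t),\qquad D=\sum_i|Z_i-Z|.$$
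Holding $t$ fixed across a jump can only increase $Q\Gamma_\alpha$. Stations with $|y_i-\vartheta|\le K$ have $|Z_i-Z|\le K\alpha\cosh\alpha(y_i-t)$. Taylor's theorem and (5) therefore give
$$Q\Gamma_\alpha\le\alpha\sum_iZ_i\delta_i+K\alpha^2\Gamma_\alpha\le-c_1\alpha D+\alpha Z(w-s)+K\alpha^2\Gamma_\alpha ,\tag{12}$$
with $K$ independent of $\alpha$. Note also that $\Gamma_\alpha\le K(n+D+n|Z|)$.

Let $\overline W$ be a large constant, depending on $\alpha$ and, in case (b), on $\epsilon$. Suppose that $Z\ge0$ and $W>\overline W$. Each station counted by $N$ has $Z_i\ge Z\cosh\alpha(cW-\log W)$. So $NZ$ is at most an arbitrarily small multiple of $D$, and (9) gives $Zw\le KnZ/W+c_1D/4$.

In case (a) we have $\sum_i\beta_iZ_i=0$, so $n|Z|\le KD$. There are three possibilities.

- If $Z<0$, then $Z(w-s)\le K\epsilon_0D\le c_1D/2$ for small $\epsilon_0$.
- If $Z\ge0$ and $W>\overline W$, then $Z(w-s)\le c_1D/2$ by the preceding paragraph.
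- If $Z\ge0$ and $W\le\overline W$, then $Z(w-s)\le K_\alpha n$.

In case (b), $|Z|\le K_\alpha$ if $W\le\overline W$, and otherwise $Z(w-s)\le-\epsilon nZ/2+c_1D/4$.

In both cases it follows that, for all $\alpha$ up to some $\alpha_0>0$,
$$Q\Gamma_\alpha\le-c_\alpha(\Gamma_\alpha-K_\alpha n).\tag{13}$$

*Stability.* In case (b), positive recurrence and $\mathbb EU^2<\infty$ follow from (13) and Foster's criterion.

Let $\Omega=\max_i y_i-\min_i y_i$ in case (a), and $\Omega=\max_i y_i$ in case (b). Then $e^{\alpha_0\Omega/2}\le K\Gamma_{\alpha_0}$. In case (a), $\max_i y_i\le\vartheta+\Omega+K$. If $N>0$, this forces $W\le K(1+\Omega)$. If $N=0$, then $w\le Kne^{-\vartheta}$. Either way,
$$(1+U^2/n^2)\,w\le Kn(1+\Omega)^2.\tag{14}$$
By (5), (13) and (14), $Q(U^3+\Gamma_{\alpha_0})\le-sU^2+K_{n,s}$. This gives positive recurrence and $\mathbb EU^2<\infty$.

In both cases we now have $\mathbb E\Gamma_{\alpha_0}\le Kn$, and hence $\mathbb E(1+\Omega)^4\le Kn$.

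*Concentration.* Take $\alpha=\alpha_0/24$ and $J=e^{\alpha\Omega}$, so that $\mathbb EJ^{12}\le Kn$. Jumps of $\Gamma_\alpha$ have size at most $KJ$. For $G=(\Gamma_\alpha-K_\alpha n)_+$, (13) and Young's inequality give
$$QG^{12}\le-cG^{12}+KnJ^2(G+J)^{10}\le-\tfrac c2G^{12}+Kn^6J^{12}.$$
Thus $\mathbb EG^{12}\le Kn^7$, and the set $\mathcal G=\{G\le n\}$ satisfies $\mathbb P(\mathcal G^c)\le Kn^{-5}$.

On $\mathcal G$, the counts at the start of the proof give $|\vartheta-t|\le K$ in case (a), and $\vartheta\le K$ in case (b). This proves (10) and the first claim of (b). The other claims of (b) follow from $g\le K\Gamma_{\alpha_0}$ and $g\le Kn(1+\Omega)$. Finally, (11) follows from (14), the bound $|g-HU/V|\le Kn(1+\Omega)$, and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* If $s>\epsilon_0n$, use Lemma 3(b) and $C_{rel}\ge0$. Otherwise define
$$S=\max(s,1),\qquad u_0=V\log(n/S)\ge0,\qquad z=(U-u_0)/n .$$
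We keep this notation for the rest of the paper. By (9) and (10), on $\mathcal G$,
$$U/V=\vartheta+O(1),\quad g=HU/V+O(n),\quad N\le Kn/W^2,\quad w\le KSe^{-nz/V}.\tag{15}$$
With (11), this shows that $\mathbb E[z_+w]$ and $\mathbb E[z_+^2w]$ are at most $KS$.

Apply (2) to $z_+^2$. Since $d_i\le v_i$ and station $i$ has mean departure rate $\lambda_i$,
$$s\,\mathbb Ez_+\le\Lambda/n+\mathbb E[z_+w].\tag{16}$$
Similarly $z_+^3$ gives $s\mathbb Ez_+^2\le\mathbb E[z_+^2w]+K(1+\mathbb Ez_+)$. Hence
$$\mathbb Ez_+\le KS/s,\qquad \mathbb Ez_+^2\le K(S/s)^2,\qquad C_{ind}\le H\log(n/S)+KnS/s.\tag{17}$$
Take $W$ in (3) to be a large fixed multiple of $n/S$. Lemma 2(d) then gives $C_{rel}\ge H\log(n/S)-Kn$. ∎

We next describe the system more precisely at a given workload. Each cut has a threshold vector, in which $\theta_i$ is the least $x$ such that $(i,x,m_i+1)$ belongs to the cut. As the cut shrinks, this vector increases by one in one coordinate at a time. To each vector on this path attach the numbers
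$$u=\sum_iv_i(\theta_i+\nu_i),\qquad C=\sum_ih_i(\theta_i+\nu_i),\qquad b=\sum_i\omega_ir_i^{\theta_i}.$$
These are the mean workload, cost and waste of the corresponding reference walks. Linear interpolation defines functions $C(u)$ and $b(u)$ for $u\ge u_{\min}=\sum_iv_i(1+\nu_i)$.

A cut with charge $W$ has $\kappa_i\theta_i=\log W+O(1)$. Therefore
$$C(u)=Hu/V+O(n),\qquad C'\asymp1,\qquad b(u)\asymp ne^{-u/V},\qquad -b'/b\asymp1/n.\tag{18}$$

In the couplings below, each station has an arrival stream of rate $\lambda$ and a service stream of rate $\mu(A)$. Service events carry independent uniform marks on $[0,\mu(A)]$, and cause a departure if the mark is below the current departure rate. Coupled processes share these streams.

**Lemma 4.** *If $n\to\infty$ and $s=o(n)$, then for each fixed $R$,*
$$\mathbb E\left[\frac{|w-b(U)|}{S}+\frac{|g-C(U)|}{n};\ |z|\le R\right]\to0 .$$

*Proof.* By (11), (15) and (18), it suffices to prove convergence in probability. Constants may depend on $R$.

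Start $\mathbf X$ in stationarity, and work on the event $\mathcal E=\{\mathbf X(0)\in\mathcal G,\ |z(0)|\le R+1\}$. All probabilities and expectations below are restricted to $\mathcal E$. Choose the vector $(\theta_i)$ on the path whose $u$ is nearest to $U(0)$. Given $\mathbf X(0)$, let the $Y_i$ be independent stationary reference walks with these thresholds, coupled to the $X_i$. Put
$$\xi_i=\mathbf 1\{a_i>m_i\},\qquad \xi_i'=\mathbf 1\{X_i\ge\theta_i\},\qquad \eta_i=\mathbf 1\{Y_i\ge\theta_i\},$$
$$F^\pm=\sum_iv_i(X_i-Y_i)_\pm,\qquad N^\pm=\sum_i(\xi'_i-\eta_i)_\pm .$$

Fix $T$. By (5), $\mathbb E|U(t)-U(0)|\le2sT+K\sqrt{nT}=o(n)$ for $t\le T$. Now use (10), (15) and the law of large numbers for the $Y_i$. With probability tending to one, uniformly in $t\le T$:

- $W\asymp n/S\to\infty$, and $\sum_i\{(X_i-\theta_i)^2+(Y_i-\theta_i)^2\}\le Kn$, with $K$ independent of $T$;
- all but $o(n)$ stations are *regular*, meaning that $X_i\ge x_0$ and $a_i=m_i+\xi_i$;
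- $\sum_i\xi_i$ and $\sum_i\eta_i$ both equal $\sum_ip_i+o(n)$;
- $F^+-F^-=L-\sum_iv_iY_i=o(n)$.

*Cancellation.* Cuts are nested. So at each time, either $\xi_i\ge\xi_i'$ for all $i$, or $\xi_i\le\xi'_i$ for all $i$.

In the first case, a regular station with $X_i\ge Y_i$ has $\xi_i\ge\eta_i$. Since $v\Delta_{m+1}=1$, we get $QF^+\le-N^++o(n)$. In the second case, likewise, $QF^-\le-N^-+o(n)$. Also $Q(F^+-F^-)=\sum_i(\eta_i-\xi_i)+o(n)=o(n)$. All the error terms are bounded by $Kn$, and $\mathbb EF^+(0)\le Kn$. Hence
$$\mathbb E\int_0^T\min(N^+,N^-)\,dt\le Kn+o(n).\tag{19}$$

*Discrepancies reach the threshold.* Fix $\delta>0$, and suppose that $F^+(t)$ and $F^-(t)$ are both at least $\delta n$. By the bound on squares, there is $M=M(\delta)$ such that at least $c_\delta n$ stations have $X_i>Y_i$ with both within $M$ of $\theta_i$.

For each such station, consider the event that its streams in $(t,t+1]$ contain exactly the arrivals, or exactly the service events with marks below $\mu_i(m_i)$, needed to move $Y_i$ to $\theta_i-1$. These events are conditionally independent, and each has probability at least $c_\delta$. Since $\theta_i\to\infty$, on such an event $X_i$ makes the same moves as $Y_i$, whatever the other stations do. So $N^+(t+1)\ge c_\delta n$ with probability tending to one. The same holds for $N^-$, on moving $Y_i$ to $\theta_i$.

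Choose $T$ large in terms of $\delta$. By (19) and $F^+-F^-=o(n)$, for large $n$ there is a deterministic $t\le T$ at which $F^++F^-\le3\delta n$ outside an event of probability $\delta$.

*Conclusion.* At that time $X_i=Y_i$ for all but $K\delta n$ stations. By nesting,
$$\sum_i|\xi_i-\xi_i'|=\Big|\sum_i(\xi_i-\xi_i')\Big|\le K\delta n+o(n).$$
Thus $(X_i,a_i)=(Y_i,m_i+\eta_i)$ for all but $K\delta n$ stations.

A station with $a_i\le m_i+1$ contributes at most $KS/n$ to $w$, and by (15) the other stations contribute $o(S)$ in total. Each term $\eta_ie_{0,i}r_i^{Y_i}$ is also at most $KS/n$. The law of large numbers and (18) now give $|w-b(U)|\le K\delta S$ and $|g-C(U)|\le K\delta n$, outside an event of probability $\delta+o(1)$.

Finally, $\mathbf X(t)$ is stationary, and $\{|z(t)|\le R\}$ lies in $\mathcal E$ up to an event of probability $o(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

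**Theorem 2.** *If $s\to\infty$, then $C_{ind}-C_{rel}=o(n)$. If $s\ge\epsilon n$ for some $\epsilon>0$, then $C_{ind}-C_{rel}\le K_\epsilon\sqrt n$.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $s\to\infty$ and $s=o(n)$.* Define $u^*=u_0+nz^*$ by $b(u^*)=s$. By (18), $z^*$ is bounded. Let $f=(z-z^*-\delta)_+$ with $\delta>0$. As in (16), $s\mathbb Ef\le K+\mathbb E[fw]$. Where $f>0$ we have $b(U)\le se^{-c\delta}$. So Lemma 4, (11) and (15) give, for every large $R$,
$$\mathbb Ef\le e^{-c\delta}\mathbb Ef+KRe^{-cR}+o(1).$$
As $R$ and $\delta$ are arbitrary, $\mathbb E(z-z^*)_+\to0$.

Fix $R$ large. On $\mathcal G\cap\{|z|>R\}$, (15) and (18) give $g\le C(u^*)+Kn(z-z^*)_+$. Using Lemma 4 on $\{|z|\le R\}$ and (11) off $\mathcal G$, we obtain $C_{ind}\le C(u^*)+o(n)$.

Now take a cut whose $u$ is nearest to $u^*$. Its charge satisfies $W\asymp n/s\to\infty$. By Lemma 2(d) and (18),
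$$C_{rel}\ge\sum_i\gamma_i(W)-Ws=C(u)+W(b(u)-s)+o(n)=C(u^*)+o(n).$$

*Case 2: $s\ge\epsilon n$.* Constants may depend on $\epsilon$. List the distinct finite index values of all types as $W_1<W_2<\cdots$. Let $\sigma^{k,j}$ be the unconstrained policy which serves all units of index above $W_k$, together with those of index $W_k$ at stations $i\le j$. Thus $\sigma^{k,0}=\sigma^{k+1,n}$.

Choose $k_0$, independent of $n$, such that $W_{k_0}$ exceeds the bound on $W$ in Lemma 3(b) and $\sigma^{k_0,0}$ uses at most $B$ servers on average. This is possible because $\mathbb Ee\le\gamma(W)/W\to0$. Starting from $\sigma^{k_0,0}$, pass through these policies in increasing order. Stop just before the mean usage first exceeds $B$, or at $\sigma^{1,n}$, and call the final policy $\sigma^*$.

For each policy $\sigma$ visited, let $M_\sigma=\sum_i(\sigma_i(X_i)-a_i)_+$ be the number of its units which the heuristic refuses. We claim that $\mathbb EM_\sigma\le K\sqrt n$. For $\sigma^{k_0,0}$ this follows from Lemma 3(b). Since $k$ takes boundedly many values, it is enough to deduce the claim for $\sigma=\sigma^{k,j}$ from that for $\sigma^{k,0}$.

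Each $\sigma_i$ is the $W$-policy on an open interval with endpoint $W_k$, and this interval lies below $W_k$ if $i\le j$. On it, $Wd_i^W(x)$ is affine in $W$. By (6) its slope $\tau(x)$ satisfies
$$\lambda\tau(x+1)-\mu(\sigma_i(x))\tau(x)=\bar a-\sigma_i(x),$$
where $\bar a$ is the mean usage of $\sigma_i$. If $\pi$ is the stationary law of $\sigma_i$, then
$$\lambda\pi(x-1)\tau(x)=\sum_{y\ge x}\pi(y)(\sigma_i(y)-\bar a).$$
So $0\le\tau\le K$, because $\sigma_i$ is non-decreasing and eventually equals $A$.

If $i\le j$ and $I_i(x,a)=W_k$, then $\Delta_aWd_i^W(x)-W$ is positive below $W_k$ and zero at $W_k$. Hence $\Delta_a\tau(x)<1$. There are finitely many cases, so $\Delta_a\tau(x)\le1-c$.

Couple $\mathbf X$ to independent stations $Y_i$ run under $\sigma_i$, and take a stationary law of the pair. Put
$$F=\sum_i\sum_{Y_i<y\le X_i}\tau_i(y),\qquad N'=\sum_i(\sigma_i(X_i)-\sigma_i(Y_i))_+ .$$
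Service beyond $\sigma$ can only reduce $F$, while refusing a unit $(i,x,a)$ adds at most $\Delta_a\tau_i(x)$ to its drift. Therefore
$$QF\le-N'+(1-c)M_\sigma+KM_{\sigma^{k,0}} .$$
The units of $\sigma$ outrank all others, so $M_\sigma\le N'+(\sum_i\sigma_i(Y_i)-B)_+$. The last term has mean at most $K\sqrt n$. Now $\mathbb EQF=0$ proves the claim.

For $\sigma^*$, define $\chi$ by the formula for $\tau$, with $h(y-\mathbb EY)$ in place of $\sigma_i(y)-\bar a$. Then $0\le\chi(x)\le Kx$. Applying (2) to the partial sums of $\chi$ gives
$$C_{ind}-\mathbb Eg(\mathbf Y)=\mathbb E\sum_i\{\mu_i(\sigma^*_i(X_i))-\mu_i(a_i)\}\chi_i(X_i)\le K\sqrt n .$$
Here we used the claim, Lemma 3(b), and the fact that a refused unit has $cX_i\le W(\mathbf X)$.

If the mean usage of $\sigma^*=\sigma^{k,j}$ exceeds $B-A$, then (3) gives $\mathbb Eg(\mathbf Y)\le C_{rel}+AW_k$. Otherwise $\sigma^*=\sigma^{1,n}$, and letting $W\downarrow0$ in (3) gives $\mathbb Eg(\mathbf Y)\le C_{rel}$. ∎

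## 4. Optimality with bounded spare capacity

In this section $n\to\infty$ with $s$ bounded above, except where stated otherwise. Thus $u_0=V\log n+O(n)$. Constants may depend on the bounds imposed on $s$.

We first need estimates which hold for every policy.

**Lemma 5.** *For any sequence of equilibria, the following hold.*

(a) *$\mathbb E\sum_i(\log n-\kappa_iX_i)_+^2\le Kn$. Consequently $\mathbb Ez_-^2\le K$ and $\mathbb E\sum_ir_i^{X_i}=o(n)$.*

(b) *If $f$ is smooth and $f'''$ has compact support, then*
$$\mathbb E[f'(z)(w-s)+(\Lambda/n)f''(z)]\to0 .$$

(c) *Suppose that $\mathbb Eg\le Kn\log n$, that $W\asymp n$ is deterministic, and that $\psi\ge0$ is smooth with $\psi'$ of compact support. Then*
$$\mathbb E\Big[\psi(z)\Big(g+Ww-\sum_i\gamma_i(W)\Big)\Big]\ge-o(n).$$
*This remains true if $g$ and $\gamma_i$ are computed from other fixed positive holding costs.*

*Proof.* (a) Let $\bar e_i=\mathbb Ee_i$, so that $\sum_i\bar e_i\le s$. Let $F$ be the distribution function of $X_i$. Sum the balance equations $\lambda\mathbb P(X_i=y-1)=\mathbb E[\mu(a_i);X_i=y]$ over $1\le y\le x+1$. Since $e(y,a)\ge cr^y$ for $a>m$, we obtain
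$$F(x)\le rF(x+1)+K\bar e_ir^{-x}.$$
Iteration gives $F(x)\le r^k+Kk\bar e_ir^{-x}$ for every $k$, and hence $F(x)\le K(\bar e_ir^{-x})^{1/2}$. So
$$\mathbb P(\log n-\kappa_iX_i\ge y)\le K(n\bar e_i)^{1/2}e^{-y/2}.$$
As $\sum_i(n\bar e_i)^{1/2}\le n\sqrt s$, part (a) follows.

For the other parts we use a localisation estimate. Let $\psi$ be smooth with $\psi'$ of compact support. Let $G$ be a function of the state with increments at most $J$, such that $|G|\le M$ whenever $z$ is within distance $1$ of that support. Expand $\mathbb EQ(\psi(z)G)=0$. Since $|Q\psi(z)|\le K(1+w)/n$ and $\mathbb Ew=s$,
$$|\mathbb E[\psi(z)\,QG]|\le K_\psi(M/n+J).\tag{20}$$

(b) By Taylor's theorem,
$$nQf(z)=f'(z)(w-s)+\frac{f''(z)}{2n}\sum_i\{\lambda_id_i(X_i+1)^2+\mu_i(a_i)d_i(X_i)^2\}+O(1/n).$$
Apply (20) with $\psi=f''$ and $G=\sum_i\sum_{y\le X_i}d_i(y)^2$, for which $M\le Kn\log n$ and $J\le K$. It allows us, in expectation, to replace the second term in braces by the first with error $o(1)$. By (a) we may then replace $d_i$ by $v_i$.

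(c) Let $\eta=W(d^W-d)$. By (4) and (6),
$$hx+We(x,a)+\lambda\eta(x+1)-\mu(a)\eta(x)\ge\gamma(W).$$
Put $k=\lceil n^{1/4}\rceil$, $\chi(x)=\min\{1,(2-x/k)_+\}$ and $\tilde\eta=\chi\eta$. Multiply the inequality by $\chi(x)$. Using Lemma 2(c), and $hx\ge\gamma(W)$ for $x\ge k$, we get
$$hx+We(x,a)+\lambda\tilde\eta(x+1)-\mu(a)\tilde\eta(x)\ge\gamma(W)-K\mathbf 1\{x\ge k\}.$$
Sum over stations, multiply by $\psi(z)$, and apply (20) to $G=\sum_i\sum_{y\le X_i}\tilde\eta_i(y)$. Here $M\le Knk^2$ and $J\le Kk$. The total error is $O(k^2+\mathbb Eg/k)=o(n)$. The last claim holds because $U$ and $w$ do not involve the holding costs. ∎

Define
$$C^*=\frac{\int_{u_{\min}}^\infty C(u)e^{\Psi(u)}\,du}{\int_{u_{\min}}^\infty e^{\Psi(u)}\,du},\qquad \Psi(u)=\frac1\Lambda\int_{u_{\min}}^u(b(t)-s)\,dt.\tag{21}$$

**Theorem 3.** *Suppose that $n\to\infty$ with $s$ in a compact subset of $(0,\infty)$. Then*

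(i) *$C_{ind}=C^*+o(n)$;*

(ii) *$\liminf\,(C_{opt}-C_{rel})/n>0$.*

*Proof.* It suffices to prove each assertion along some further subsequence of any given subsequence. Put
$$b_n(z)=b(u_0+nz),\qquad c_n(z)=\{C(u_0+nz)-C(u_0)\}/n .$$
By (18) and the Arzelà–Ascoli theorem, we may assume that $s\to\bar s$ and $\Lambda/n\to\bar\Lambda$, and that $b_n\to\bar b$ and $c_n\to\bar c$ locally uniformly.

Let $\pi_n$ be the probability density of $z$ corresponding to the weight $e^\Psi$. These densities have uniformly exponential tails, and they converge to
$$\bar\pi(z)\propto\exp\Big\{\bar\Lambda^{-1}\int_0^z(\bar b-\bar s)\Big\}.$$
Thus $(C^*-C(u_0))/n\to\int\bar c\,\bar\pi$.

(i) Under the heuristic, $\mathbb Ez^2\le K$ by (17) and Lemma 5(a). So we may assume that the law of $z$ converges to some $\Pi$. By Lemmas 4 and 5(b),
$$\int\{(\bar b-\bar s)\psi+\bar\Lambda\psi'\}\,d\Pi=0\tag{22}$$
for smooth $\psi$ of compact support, and hence for $C^1$ functions of compact support. The integrand equals $\bar\Lambda(\psi\bar\pi)'/\bar\pi$. So $\Pi/\bar\pi$ has zero distributional derivative, and $\Pi$ has density $\bar\pi$.

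By (11) and (15), $(g-C(u_0))/n$ is uniformly integrable. Lemma 4 now shows that its mean tends to $\int\bar c\,\bar\pi$.

(ii) Take equilibria with $\mathbb Eg\le C_{opt}+1$. By (17), $\mathbb Eg\le H\log n+Kn$. With Lemma 5(a), this gives $\mathbb E\sum_i|\kappa_iX_i-\log n|\le Kn$, and so $\mathbb E|z|\le K$. Let $\Pi$ be a limit law of $z$.

As $w\ge0$, Lemma 5(b) gives $\int(\bar\Lambda\psi'-\bar s\psi)\,d\Pi\le0$ for smooth $\psi\ge0$ of compact support. Thus $e^{\bar sz/\bar\Lambda}\,\Pi(dz)$ has a non-decreasing density. In particular, $\Pi$ gives positive mass to every half-line $(z_1,\infty)$.

By Lemma 2(d), the supremum in (3) is attained at some $W\asymp n$. By (5),
$$\mathbb Eg-C_{rel}=\mathbb E\Big[g+Ww-\sum_i\gamma_i(W)\Big].$$
Let $\psi$ increase smoothly from $0$ at $z_1$ to $1$ at $z_1+1$. Let $\tilde\gamma_i$ correspond to the holding costs $h_i-\delta v_i$, where $\delta$ is half the least value of $h/v$ among the types. Apply Lemma 5(c) to $1-\psi$ with the true costs, and to $\psi$ with the reduced costs. Adding the two inequalities gives
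$$\mathbb Eg-C_{rel}\ge\mathbb E\Big[\psi(z)\Big(\delta L-\sum_i\{\gamma_i(W)-\tilde\gamma_i(W)\}\Big)\Big]-o(n).$$
The inner sum is $\delta V\log n+O(n)$, while $L=V\log n+nz+O(n)$. So the right-hand side is at least $n(\delta z_1-K)\mathbb E\psi(z)-o(n)$. Taking $z_1>K/\delta$ completes the proof. ∎

Although the relaxation fails here, the heuristic need not. What matters is the quantity $h/v=h\Delta_{m+1}$.

**Theorem 4.** *Suppose that $n\to\infty$ with $s$ in a compact subset of $(0,\infty)$.*

(i) *If $h/v$ is the same for all types, then $C_{ind}-C_{opt}=o(n)$.*

(ii) *If it is not, and each type forms a fraction of the stations bounded away from zero, then $\liminf\,(C_{ind}-C_{opt})/n>0$.*

*Proof.* (i) Let $\bar h$ be the common value, so that $g=\bar hL\le\bar hU$ and $C(u)=\bar hu$. Take equilibria and a limit law $\Pi$ as in the proof of Theorem 3(ii). We show that, at a given workload, no policy wastes less than the heuristic in the limit.

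Fix $\zeta\in\mathbb R$, and choose a cut whose $u$ is nearest to $u_0+n\zeta$. Its charge satisfies $W\asymp n$, and Lemma 2(d) gives $\sum_i\gamma_i(W)=\bar hu+Wb(u)+o(n)$. By Lemma 5(c),
$$\mathbb E\big[\psi(z)\{w-b_n(\zeta)+(\bar hn/W)(z-\zeta)\}\big]\ge-o(1).$$
If $\psi\ge0$ is supported within $\delta$ of $\zeta$, it follows that
$$\mathbb E[\psi(z)(w-\bar b(z))]\ge-K\delta\,\mathbb E\psi(z)-o(1),$$
with $K$ uniform for $\zeta$ in a compact set. Use a finite partition of unity and let $\delta\to0$. We obtain $\liminf\mathbb E[\psi(z)(w-\bar b(z))]\ge0$ for every smooth $\psi\ge0$ of compact support.

By Lemma 5(b), the left-hand side of (22) is therefore non-positive for $\psi\ge0$. So $\Pi$ has density $\bar\pi$ times a non-decreasing function, and its mean is at least that of $\bar\pi$.

Since $z_-$ is uniformly integrable, $\liminf\mathbb Ez\ge\int z\,\bar\pi$. Also $\mathbb E(U-L)=o(n)$ by Lemma 5(a). Hence
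$$C_{opt}\ge\bar h\Big(u_0+n\int z\,\bar\pi\Big)-o(n)=C^*-o(n),$$
and Theorem 3(i) completes the proof of (i).

(ii) We construct a better ranking. The path of threshold vectors consists of *blocks*, each of which raises the thresholds of one type by one. A block has length $\asymp1$ in the variable $z$, and on it $c_n$ has slope $h/v$. By Lemma 2(b), each type recurs within a bounded number of blocks. So, for fixed $R>0$ and large $n$, there are two consecutive blocks within $[R,R+K]$ of which the first has the larger slope.

Give the units $(i,x,m_i+1)$ of the first block the index value of the second, and rank them immediately above it. The two blocks are then traversed in the opposite order. The new ranking is still monotone in $x$ and in $a$, and its values satisfy Lemma 2(a) and (b). These are the only properties of the ranking used in Lemmas 3 and 4, in (17) and in Theorem 3(i). The new policy therefore has cost given by (21), up to $o(n)$, with modified functions $\hat c_n$ and $\hat b_n$.

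These functions differ from $c_n$ and $b_n$ only on the two blocks, where
$$\hat c_n\le c_n,\qquad \int(c_n-\hat c_n)\,dz\ge c,\qquad |\hat b_n-b_n|\le Ke^{-cR}.$$
The new density is proportional to $e^{\varphi}\pi_n$, where $\varphi=0$ on $z\le R$ and $|\varphi|\le Ke^{-cR}$. For large $R$ we have $-K\le(\log\pi_n)'\le-c$ on $[R,\infty)$. Writing $k_n=\int c_n\pi_n=O(1)$, we obtain
$$\int(\hat c_n-k_n)e^\varphi\pi_n=\int(\hat c_n-c_n)e^\varphi\pi_n+\int(c_n-k_n)(e^\varphi-1)\pi_n\le\pi_n(R)\,(-c+KRe^{-cR}).$$
The constants do not depend on $R$. Fix $R$ so that the last bracket is negative. Since $\pi_n(R)$ is bounded away from zero, the new policy saves at least a positive multiple of $n$. ∎

Our last result imposes no upper bound on $s$, and it allows $s\to0$.

**Theorem 5.** *If $h/v$ is the same for all types, and in particular if the stations are identical, then*
$$\lim_{n\to\infty}\ \sup_{B:\,s>0}\ \frac{C_{ind}}{C_{opt}}=1.$$
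*For arbitrary types, $C_{ind}/C_{opt}\to1$ whenever $n\to\infty$ and $s\log n\to\infty$.*

*Proof.* We argue along subsequences. Every equilibrium has $\mathbb P(X_i>0)\ge\lambda_i/\mu_i(A)$, so $C_{opt}\ge cn$. Theorem 2 therefore covers the case $s\to\infty$. For bounded $s$ we have $C_{rel}\ge H\log n-Kn$, so Theorem 1 covers the case $s\log n\to\infty$. It remains to treat $s\to0$ with $h/v\equiv\bar h$.

Under the heuristic, (5), (11) and (15) give $\mathbb E[z_+w]\le Rs+KRe^{-cR}+K/n$ for every large $R$. By (16), $s\mathbb Ez_+\le\Lambda/n+o(1)$. Hence
$$C_{ind}\le\bar h\{u_0+(1+o(1))\Lambda/s\}.$$

For arbitrary equilibria, apply Lemma 5(b) to a function with $f'=0$ on $(-\infty,-R-1]$, with $0\le f''\le1$, and with $f''=1$ on $[-R,\infty)$. Using Lemma 5(a), this gives
$$s(\mathbb Ez_++R+1)\ge(\Lambda/n)(1-K/R^2)-o(1).$$
Since $R$ is arbitrary, $\mathbb Ez_-\le K$ and $U-L\le Kn$, we get $C_{opt}\ge\bar h\{u_0+(1-o(1))\Lambda/s\}$. ∎

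### 4.1. Two worked examples

**Example 1.** Take $n$ identical stations, with $n$ even, $A=2$, $\lambda=5$, $h=1$ and $(\mu(0),\mu(1),\mu(2))=(0,4,6)$. Then
$$\rho=\tfrac32,\quad v=\tfrac12,\quad r=\tfrac45,\quad q=\tfrac56,\quad \nu=0,\quad \omega=\tfrac18 .$$
Let $B=3n/2+1$, so that the whole system has one spare server.

Let $\tilde b(t)$ be the linear interpolation of $(n/8)(4/5)^t$ between integer values of $t$. By Theorems 3 and 4, both $C_{ind}/n$ and $C_{opt}/n$ are within $o(1)$ of the mean of the density proportional to
$$\exp\Big\{\tfrac25\int_1^t(\tilde b(y)-1)\,dy\Big\},\qquad t\ge1.$$
This mean exceeds $C_{rel}/n$ by an amount bounded away from zero. The Lagrangian bound would thus suggest a persistent loss at each station, although asymptotically none of that loss can be recovered.

**Example 2.** Change the holding cost to $h=2$ at half of the stations. With one spare server, the heuristic now loses an amount of order $n$ against the optimum, by Theorems 1 and 4(ii). With $\lceil\log\log n\rceil$ spare servers its loss is $o(n)$, by Theorem 2. In both cases $C_{ind}/C_{opt}\to1$.

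## 5. Conclusion

For the server pool studied here, with $s$ bounded away from zero, the relaxation is tight per station exactly when $s\to\infty$. The heuristic is then asymptotically optimal, with no attractor hypothesis. When $h\Delta_{m+1}$ is constant it remains so for bounded $s$. In that regime the workload per station does not concentrate, so no single charge describes the system. The heuristic succeeds because its indices solve the single-station problem at every charge, which lets it minimise waste at every workload.

We have kept the team size $A$ fixed, as in [9], whereas [7] allows the whole pool to serve one station. We have also excluded the boundary cases of (1), and we give no rate for the $o(n)$ terms when $s=o(n)$. For unequal values of $h\Delta_{m+1}$ and bounded $s$, we have shown that the heuristic can be improved, but we have not identified the optimal cost.

## References

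[1] R. Atar. A diffusion regime with nondegenerate slowdown. *Operations Research*, 60:490–500, 2012.

[2] R. Atar and I. Gurvich. Scheduling parallel servers in the nondegenerate slowdown diffusion regime: Asymptotic optimality results. *Annals of Applied Probability*, 24:760–810, 2014.

[3] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 72:311–359, 2012.

[4] N. Gast, B. Gaujal, and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 104:107–150, 2023.

[5] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research*, 49:720–731, 2001.

[6] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41:148–177, 1979.

[7] K. D. Glazebrook, D. J. Hodge, and C. Kirkbride. General notions of indexability for queueing control and asset management. *Annals of Applied Probability*, 21:876–907, 2011.

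[8] V. Gupta and N. Walton. Load balancing in the nondegenerate slowdown regime. *Operations Research*, 67:281–294, 2019.

[9] D. J. Hodge and K. D. Glazebrook. On the asymptotic optimality of greedy index heuristics for multi-action restless bandits. *Advances in Applied Probability*, 47:652–667, 2015.

[10] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196, 2023.

[11] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.

[12] Z. Li, M. Harchol-Balter, and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

[13] T. M. Liggett. Coupling the simple exclusion process. *Annals of Probability*, 4:339–356, 1976.

[14] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

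[15] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 53:3095–3113, 2007.

[16] Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47:760–775, 2015.

[17] S. Stidham and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research*, 37:611–625, 1989.

[18] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26:1947–1995, 2016.

[19] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648, 1990.

[20] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[21] C. Yan, W. Wang, and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. *Advances in Neural Information Processing Systems*, 2025.

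[22] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. *Advances in Neural Information Processing Systems*, 2025.
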